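# A sharp convergence criterion for explicit affine schemes that evaluate each of finitely many nonexpansive mappings once per step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider explicit schemes that store finitely many vectors of a real Hilbert space, evaluate each of $N$ nonexpansive mappings once per step, and otherwise form only affine combinations with prescribed real coefficients. We ask which of them, after a vanishing steepest-descent term is added, always converge strongly to the solution of a Lipschitz, strongly monotone variational inequality over the common fixed point set. Outside a Lebesgue null set of coefficients, this is equivalent to weak convergence of the scheme without that term for all families with a common fixed point. Outside the same set, it is also equivalent to two elementary conditions together with a matrix inequality. A scheme satisfying the two elementary conditions has a critical relaxation factor. Below it the algorithm always converges, and above it there is a periodic counterexample in finite dimension. The convergence theorem allows slowly varying coefficients, and the results extend to strict pseudo-contractions.

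**Keywords:** nonexpansive mapping; variational inequality; common fixed points; hybrid steepest descent; multiplier; periodic orbit

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $T_1,\dots,T_N:H\to H$ are nonexpansive mappings with $C=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. The operator $F:H\to H$ is Lipschitz continuous and $\eta$-strongly monotone, $V:H\to H$ is $\alpha$-Lipschitz, and $\mu>0$, $\gamma\ge0$ satisfy $\gamma\alpha<\mu\eta$. We seek the unique $x^*\in C$ such that

$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

In 2001, Yamada [1] proposed the hybrid steepest descent method for $V=0$. For a single mapping $T$, his work and that of Xu [2], Marino and Xu [3] and Tian [4] led to the iteration

$$x_{k+1}=\alpha_k\gamma Vx_k+(I-\mu\alpha_kF)Tx_k.\tag{1.2}$$

For several mappings, the cyclic methods of [1, 2] need an assumption on the fixed points of compositions. Yao [5] avoided it by using $W$-mappings. Buong and Duong [6] used a product of relaxed mappings, and Zhou and Wang [7] simplified their method. In 2014, Zhang and Yang [8] studied

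$$x_{k+1}=\alpha_k\gamma Vx_k+(I-\mu\alpha_kF)T_N^k\cdots T_1^kx_k,\qquad T_i^k=(1-\beta_k^i)I+\beta_k^iT_i.\tag{1.3}$$

For suitable $\mu$ and $\gamma$, they proved that $x_k\to x^*$ if $\alpha_k\to0$, $\sum\alpha_k=\infty$, the $\beta_k^i$ stay in a compact subset of $(0,1)$, and $\beta_{k+1}^i-\beta_k^i\to0$.

Each of these papers treats one way of combining the mappings. Our aim is to determine which ways work, allowing memory and coefficients of either sign.

Real matrices act on columns of vectors of $H$ in the usual way, and $\mathbf1$ denotes a column of ones. A *scheme* is a quadruple $\Theta=(A,B,P,Q)$ of real matrices of sizes $n\times n$, $n\times N$, $N\times n$ and $N\times N$, where $A\mathbf1=\mathbf1$, $P\mathbf1=\mathbf1$ and $Q$ is strictly lower triangular. It acts on $X\in H^n$ by

$$Y=PX-QU,\qquad u^i=y^i-T_iy^i,\qquad \Psi_\Theta X=AX-BU,\tag{1.4}$$

where $Y=(y^i)_{i=1}^N$ and $U=(u^i)_{i=1}^N$ are computed in the order $i=1,\dots,N$. The corresponding algorithm for (1.1) is

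$$X_{k+1}=\Psi_{\Theta_k}X_k+\alpha_k\mathbf1\,(\gamma Vx_k-\mu F\tilde x_k),\tag{1.5}$$

where $x_k$ and $\tilde x_k$ are the first entries of $X_k$ and $\Psi_{\Theta_k}X_k$. The correction is added to every stored vector. Algorithm (1.3) is the case $n=1$, $B=(\beta^1,\dots,\beta^N)$, $Q_{ij}=\beta^j$ for $j<i$. Parallel averages, $W$-mappings and their inertial and multistep versions also have the form (1.4).

In Section 2 we define *admissible* schemes by two elementary conditions and a matrix inequality. We prove the following.

- The theorem of Zhang and Yang holds on every compact set of admissible schemes (Theorem 3.1).
- If the elementary conditions hold but the inequality is not solvable, every over-relaxation of the scheme has a periodic counterexample (Theorem 3.2).
- The admissible schemes form the largest open set on which (1.5), with constant $\Theta_k$, always converges. Outside a null set, admissibility is necessary and sufficient (Theorem 3.3).

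The converse statements concern $N$ arbitrary mappings, each evaluated once per step. They do not cover special families, such as projections or families with repeated members. We do not decide what happens exactly at the critical relaxation factor.

Our multipliers belong to the class of Zames and Falb [9], which Lessard, Recht and Packard [10] used to prove convergence of optimization algorithms. The closest converse result known to us is due to Kharitenko and Scherer [11]. For stable linear systems with slope-restricted nonlinearities, they showed that the multiplier test becomes exact when the dimension is allowed to grow. We follow the same general plan of duality and interpolation. Cycles were also used as counterexamples in [12]. Other exact characterizations concern averagedness of splitting operators [13] or Lyapunov inequalities of a given form [14], rather than convergence itself.

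Two difficulties are specific to our problem. Every scheme has the eigenvalue $1$, so the stability assumption of [11] fails. Moreover, the criterion supplies no norm in which $\Psi_\Theta$ is nonexpansive, so the averagedness argument of [8] is unavailable.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $\mathrm i$ for the imaginary unit, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathbb S$ for the unit sphere of $\mathbb C^N$. The letter $c$ denotes constants that may change from line to line. Put

$$q(y,u)=2\langle y,u\rangle-\|u\|^2=\|y\|^2-\|y-u\|^2.$$

A mapping $T$ is nonexpansive exactly when $q(y-y',u-u')\ge0$ for all $(y,u)$ and $(y',u')$ in the graph of $I-T$.

**Definition 2.1** A scheme is *regular* if the following hold.

- (R1) The map induced by $A$ on $\mathbb R^n/\mathbb R\mathbf1$ has spectral radius less than $1$.
- (R2) All entries of $b^{\mathsf T}=\ell^{\mathsf T}B$ are positive, where $\ell^{\mathsf T}A=\ell^{\mathsf T}$ and $\ell^{\mathsf T}\mathbf1=1$.

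For a regular scheme put $A_0=A-\mathbf1\ell^{\mathsf T}$ and $B_0=B-\mathbf1b^{\mathsf T}$. The spectral radius of $A_0$ is less than $1$. For $\omega\in\mathbb T\setminus\{0\}$ define

$$G(\omega)=Q+P(e^{\mathrm i\omega}I-A)^{-1}B=-\tfrac{\mathrm i}{2}\cot(\omega/2)\,\mathbf1b^{\mathsf T}+\tilde G(\omega).\tag{2.1}$$

Here $\tilde G(\omega)=Q-\frac12\mathbf1b^{\mathsf T}+P(e^{\mathrm i\omega}I-A_0)^{-1}B_0$ is smooth on $\mathbb T$, and $\tilde G(0)$ is real.

**Definition 2.2** A *multiplier of order $M$* for a regular scheme is a matrix $\Lambda=\operatorname{diag}(m_1,\dots,m_N)$ with

$$m_i(\omega)=b_i+\sum_{\tau=1}^Mc_{i\tau}|1-e^{\mathrm i\tau\omega}|^2,\qquad c_{i\tau}\ge0.\tag{2.2}$$

A scheme is *admissible* if it is regular and, for some multiplier and some $\varepsilon>0$,

$$\Lambda+\Lambda G+G^*\Lambda\succeq\varepsilon I\qquad\text{on }\mathbb T\setminus\{0\}.\tag{2.3}$$

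For $v\in\mathbb C^N$ write

$$q_i(\omega,v)=-2\operatorname{Re}\big(\bar v_i(G(\omega)v)_i\big)-|v_i|^2=\cot(\omega/2)\,t_i(v)+\tilde q_i(\omega,v),\tag{2.4}$$

where $t_i(v)=-\operatorname{Im}(\bar v_i\,b^{\mathsf T}v)$ and $\tilde q_i$ is defined with $\tilde G$ in place of $G$. We have $\sum_ib_it_i=0$ and

$$(1-\cos\tau\omega)\cot(\omega/2)=2\sum_{j=1}^{\tau-1}\sin j\omega+\sin\tau\omega.\tag{2.5}$$

Consequently the functions

$$f_0=\sum_ib_iq_i,\qquad f_{i\tau}=(1-\cos\tau\omega)q_i\tag{2.6}$$

extend continuously to $\omega=0$, with $f_{i\tau}(0,\cdot)=0$. Condition (2.3) says that $f_0+2\sum c_{i\tau}f_{i\tau}<0$ on $\mathbb T\times\mathbb S$.

For $s>0$ put $\Theta^s=(A,sB,P,sQ)$. Applying $\Theta^s$ to the mappings $T_i$ is the same as applying $\Theta$ to $(1-s)I+sT_i$.

**Lemma 2.1**

(i) *The admissible schemes form an open set.*

(ii) *The matrix in (2.3) has a limit as $\omega\to0$, and this limit is the same for all multipliers.*

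(iii) *For each regular $\Theta$ there is $s^*(\Theta)\in(0,1/\max_ib_i]$ such that $\Theta^s$ is admissible if and only if $s<s^*(\Theta)$.*

*Proof* Regularity is an open condition, and the functions (2.6) are jointly continuous in $(\Theta,\omega,v)$. This proves (i), and (ii) follows from $f_{i\tau}(0,\cdot)=0$.

The scheme $\Theta^s$ is admissible exactly when $\Lambda+s(\Lambda G+G^*\Lambda)$ is uniformly positive definite for some multiplier $\Lambda$ of $\Theta$. The bracket is bounded and $\Lambda\succeq\operatorname{diag}(b)$. Hence the condition holds for small $s$, persists when $s$ decreases, and is open in $s$. It implies $1+2s\operatorname{Re}G_{ii}>0$. Since $\operatorname{Re}G_{ii}$ has mean $-b_i/2$ over $\mathbb T$, we get $s<1/b_i$. □

For $X\in H^n$ with first entry $x$, put

$$r(X)=\|X-\mathbf1x\|+\sum_i\|x-T_ix\|.$$

This is a Lipschitz function of $X$.

**Lemma 2.2** *Uniformly for $\Theta$ in a bounded set, $Y$, $U$ and $\Psi_\Theta X$ are Lipschitz in $X$, and*

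$$\|Y-\mathbf1x\|+\|U\|+\|\Psi_\Theta X-X\|\le c\,r(X),\qquad r(X)\le c\,(\|X-\mathbf1x\|+\|U\|).$$

*Replacing $\Theta$ by $\Theta'$ changes $Y$, $U$ and $\Psi_\Theta X$ by at most $c\,|\Theta-\Theta'|\,r(X)$.*

*Proof* We have $Y-\mathbf1x=P(X-\mathbf1x)-QU$ and $\Psi_\Theta X-X=(A-I)(X-\mathbf1x)-BU$. Each $I-T_i$ is $2$-Lipschitz. Since $Q$ is strictly lower triangular, all the estimates follow by induction on $i$. □

We also need the following known results. The first is the strict discrete-time Kalman–Yakubovich–Popov lemma.

**Lemma 2.3** ([15]) *Let $\mathcal A,\mathcal B$ be real matrices, where $\mathcal A$ has no eigenvalue of modulus $1$. Let $\Phi$ be a real quadratic form whose Hermitian extension satisfies $\Phi((e^{\mathrm i\omega}I-\mathcal A)^{-1}\mathcal Bv,v)<0$ for all $\omega$ and all $v\ne0$. Then there are a real quadratic form $\Pi$ and $\varepsilon>0$ such that, for all $Z$ and $U$,*

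$$\Pi(\mathcal AZ+\mathcal BU)-\Pi(Z)+\Phi(Z,U)\le-\varepsilon(\|Z\|^2+\|U\|^2).$$

By expansion in an orthonormal basis, this inequality also holds for columns with entries in $H$.

**Lemma 2.4** (see [16])

(i) (Browder) *If $T:H\to H$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

(ii) (Opial) *If $\|x_k-p\|$ converges for each $p\in C$ and all weak cluster points of $\{x_k\}$ lie in $C$, then $\{x_k\}$ converges weakly to a point of $C$.*

(iii) (Kirszbraun) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.5** ([2]) *Suppose that $0\le a_{k+1}\le(1-\gamma_k)a_k+\gamma_k\xi_k$, where $\gamma_k\in(0,1)$, $\sum\gamma_k=\infty$ and $\limsup\xi_k\le0$. Then $a_k\to0$.*

## 3 Main results

We begin with the convergence theorem.

**Theorem 3.1** *Let $T_i,F,V,\mu,\gamma$ be as in Section 1. Let the schemes $\Theta_k$ lie in a compact set $\mathcal K$ of admissible schemes, with $|\Theta_{k+1}-\Theta_k|\to0$. Define $\{X_k\}$ by (1.5), starting from any $X_0\in H^n$.*

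(a) *If $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then $X_k\to\mathbf1x^*$ strongly.*

(b) *If $\alpha_k=0$ for all $k$, then $X_k\rightharpoonup\mathbf1p$ for some $p\in C$.*

*Proof* In Steps 1–3 we fix $p\in C$ and an admissible scheme $\Theta$, with a multiplier of order $M\ge1$ satisfying (2.3). For $X\in H^n$ put $\bar x=\ell^{\mathsf T}X$ and $W=X-\mathbf1\bar x$. Each of $W$ and $X-\mathbf1x$ is obtained from the other by applying a fixed matrix.

*Step 1. An energy inequality.* Regard the $U_k$ as arbitrary inputs. The linear equations in (1.4) become

$$\bar x_{k+1}=\bar x_k-b^{\mathsf T}U_k,\qquad W_{k+1}=A_0W_k-B_0U_k,\qquad Y_k=\mathbf1\bar x_k+PW_k-QU_k.\tag{3.1}$$

The column $Z_k=(W_k,U_k,\dots,U_{k+M-1})$ satisfies $Z_{k+1}=\mathcal AZ_k+\mathcal BU_{k+M}$, where $\mathcal A$ has spectral radius less than $1$. Both

$$\phi_k=\|b^{\mathsf T}U_k\|^2+\sum_ib_i\,q(y_k^i-\bar x_k,u_k^i),\qquad
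\psi_k=\sum_{i,\tau}c_{i\tau}\,q(y^i_{k+\tau}-y_k^i,u^i_{k+\tau}-u_k^i)$$

are quadratic forms in $(Z_k,U_{k+M})$. Expanding the square gives, for every $z\in H$,

$$\phi_k=\|\bar x_{k+1}-z\|^2-\|\bar x_k-z\|^2+\sum_ib_i\,q(y_k^i-z,u_k^i).\tag{3.2}$$

For $\omega\ne0$, take the complex scalar solution of (3.1) with $U_k=e^{\mathrm ik\omega}v$ in which all variables are proportional to $e^{\mathrm ik\omega}$. Then $Y_k=-G(\omega)U_k$ and $|\bar x_k|$ is constant. By (3.2) with $z=0$,

$$\phi_k+\psi_k=\sum_im_i(\omega)q_i(\omega,v)\le-\varepsilon|v|^2.$$

Since $Z_k$ depends continuously on $\omega\in\mathbb T$, the bound extends to $\omega=0$. Lemma 2.3 gives a quadratic form $\Pi$ and $\varepsilon_1>0$ such that, for arbitrary inputs,

$$\Pi(Z_{k+1})-\Pi(Z_k)+\phi_k+\psi_k\le-\varepsilon_1\|Z_k\|^2.\tag{3.3}$$

Now follow the true orbit $\Psi_\Theta^kX$, and put $E(X)=\Pi(Z_0)$ and $\phi(X)=\phi_0$. On this orbit $\psi_k\ge0$. By Lemma 2.2, $Z_0$ is Lipschitz in $X$, and $\|Z_0\|$ is comparable to $r(X)$. Hence, for some $\varepsilon_2>0$,

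$$\begin{gathered}E(\Psi_\Theta X)-E(X)+\phi(X)\le-\varepsilon_2r(X)^2,\qquad |E(X)|\le c\,r(X)^2,\\
|E(X)-E(X')|\le c\,(r(X)+r(X'))\|X-X'\|.\end{gathered}\tag{3.4}$$

*Step 2. Nonnegativity.* Although $\Pi$ may be indefinite, we claim that

$$\|\bar x-p\|^2+E(X)\ge0.\tag{3.5}$$

The proof is a variational form of the factorization argument of [9]. After a translation we may assume $p=0$. On square-summable sequences in $H$ consider the inner product

$$\mathcal J_i(a,a')=\sum_{k\ge0}\Big(b_i\langle a_k,a_k'\rangle+\sum_\tau c_{i\tau}\langle a_{k+\tau}-a_k,a'_{k+\tau}-a'_k\rangle\Big),$$

and write $\mathcal J_i(a)=\mathcal J_i(a,a)$. Let $\hat a$ minimize $\mathcal J_i$ among the sequences that agree with $a$ for $k<M$. It depends linearly on $a_0,\dots,a_{M-1}$ and satisfies

$$b_i\hat a_k+\sum_\tau c_{i\tau}(2\hat a_k-\hat a_{k+\tau}-\hat a_{k-\tau})=0,\qquad k\ge M.$$

A square-summable solution of a linear recurrence with constant coefficients decays geometrically. Therefore $\mathcal J_i(\hat a,a')=0$ for every *bounded* sequence $a'$ that vanishes for $k<M$.

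Keep the true inputs $u_k^i$ for $k<M$, continue them by $\hat u^i$, and solve (3.1). Then $Z_k\to0$ and the sequences $y^i$ are bounded. Summing (3.3) and using (3.2), we obtain

$$\|\bar x\|^2+E(X)\ge\sum_i\big(2\mathcal J_i(y^i,\hat u^i)-\mathcal J_i(\hat u^i)\big)=\sum_i\big(\mathcal J_i(\hat y^i)-\mathcal J_i(\hat y^i-\hat u^i)\big).$$

The sequence $T_i\hat y^i=(T_i\hat y^i_k)_k$ agrees with $y^i-u^i$ for $k<M$. By minimality, nonexpansiveness and $T_i0=0$,

$$\mathcal J_i(\hat y^i-\hat u^i)\le\mathcal J_i(T_i\hat y^i)\le\mathcal J_i(\hat y^i).$$

This proves (3.5).

*Step 3. One Lyapunov function for all nearby schemes.* Put

$$\zeta(X)=(\langle\bar x-p,W^j\rangle)_{j=1}^n,\qquad D(X)=r(X)^2+\sum_j|\langle x-p,X^j-x\rangle|.$$

Choose a norm on $\mathbb R^n$ with $|A_0w|_*\le\rho|w|_*$, where $\rho<1$. The quantity $D$ does not depend on $\Theta$ and is comparable to $r^2+|\zeta|_*$.

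Let $d=|\Theta'-\Theta|\le1$, and let $Y'$, $U'$ and $X'=\Psi_{\Theta'}X$ be computed with $\Theta'$. The quantities $\ell,b,A_0,B_0,E$ still refer to $\Theta$. Put $\sigma=\sum_ib_iq(y'^i-p,u'^i)$. Every term of this sum is nonnegative, so Lemma 2.2 gives $|\langle\bar x-p,u'^i\rangle|\le c(\sigma+r^2)$. We have

$$X'=AX-BU'+\Xi,\qquad\Xi=(A'-A)W-(B'-B)U',$$

with $\|\Xi\|\le cdr$ and $|\langle\bar x-p,\Xi^j\rangle|\le cd(|\zeta|_*+\sigma+r^2)$. Replacing $(Y,U)$ by $(Y',U')$ changes $\phi$ by at most $cdr^2$, and $|E(X')-E(\Psi_\Theta X)|\le cdr^2$. It follows from (3.2) and (3.4) that

$$\|\bar x'-p\|^2+E(X')\le\|\bar x-p\|^2+E(X)-\sigma-\varepsilon_2r^2+cd(|\zeta|_*+\sigma+r^2).$$

Moreover, $W'=A_0W-B_0U'+(I-\mathbf1\ell^{\mathsf T})\Xi$ and $\|\bar x'-\bar x\|+\|W'\|\le cr$. Thus

$$|\zeta(X')|_*\le(\rho+cd)|\zeta(X)|_*+c(\sigma+r^2).$$

Define $\mathcal L(X)=\|\bar x-p\|^2+E(X)+\delta|\zeta(X)|_*$. Choose first $\delta>0$ and then $d$ sufficiently small. The last two inequalities give $\varepsilon_3>0$ such that, for all $\Theta'$ in a neighbourhood of $\Theta$,

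$$\mathcal L(\Psi_{\Theta'}X)\le\mathcal L(X)-\varepsilon_3D(X).\tag{3.6}$$

Adding $\mathbf1h$ to $X$ leaves $W$ unchanged. The definitions and (3.4) therefore give

$$\big|\mathcal L(X)-\|x-p\|^2\big|\le cD(X),\tag{3.7}$$

$$\mathcal L(X+\mathbf1h)\le\mathcal L(X)+2\langle x-p,h\rangle+c\,(r(X)+\|h\|)\|h\|.\tag{3.8}$$

Finally, $\mathcal L\ge0$ by (3.5), so (3.6) gives $D\le\mathcal L/\varepsilon_3$. Together with (3.7), this yields

$$\|X-\mathbf1p\|^2\le c\,\mathcal L(X).\tag{3.9}$$

*Step 4. Convergence.* Cover $\mathcal K$ by finitely many of these neighbourhoods, with functions $\mathcal L_j$ and common constants. Let $\{\chi_j\}$ be a continuous partition of unity on $\mathcal K$ subordinate to the cover. For $k\ge1$ put

$$a_k=\sum_j\chi_j(\Theta_{k-1})\mathcal L_j(X_k),\qquad D_k=D(X_k).$$

Since $|\Theta_k-\Theta_{k-1}|\to0$, (3.7) implies $\sum_j\chi_j(\Theta_k)\mathcal L_j(X_k)=a_k+o(1)D_k$.

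Let $h_k=\alpha_k(\gamma Vx_k-\mu F\tilde x_k)$. From (3.6), (3.8), the bound $\|\tilde x_k-x_k\|\le c\,r(X_k)$ and Young's inequality, we get for large $k$

$$a_{k+1}\le a_k-\tfrac12\varepsilon_3D_k+2\langle x_k-p,h_k\rangle+c\|h_k\|^2.\tag{3.10}$$

In case (b), $\{a_k\}$ converges and $D_k\to0$. By (3.7), $\|x_k-p\|$ converges for every $p\in C$. Since $r(X_k)\to0$, Lemma 2.4 proves (b).

In case (a), take $p=x^*$, and put $\mathcal F=\mu F-\gamma V$ and $\kappa=\mu\eta-\gamma\alpha$. By (3.9), $\|h_k\|^2\le c\alpha_k^2(1+a_k)$. As $\mathcal F$ is $\kappa$-strongly monotone,

$$\langle x_k-p,h_k\rangle\le-\kappa\alpha_k\|x_k-p\|^2+\alpha_k\langle\mathcal Fp,p-x_k\rangle+c\alpha_k\sqrt{D_ka_k}.$$

Insert these bounds into (3.10), and use $\|x_k-p\|^2\ge a_k-cD_k$. For large $k$ we obtain

$$a_{k+1}\le(1-\kappa\alpha_k)a_k+\alpha_k\xi_k,\qquad\xi_k=2\langle\mathcal Fp,p-x_k\rangle+c\alpha_k-\frac{\varepsilon_3D_k}{4\alpha_k}.$$

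Since $\xi_k\le\frac\kappa2a_k+c$, the sequences $\{a_k\}$ and $\{X_k\}$ are bounded.

Suppose that $\xi_k\ge\xi>0$ along a subsequence. Then $D_k=O(\alpha_k)$ along it, and by Lemma 2.4(i) a further subsequence of $\{x_k\}$ converges weakly to some $z\in C$. This gives $2\langle\mathcal Fp,p-z\rangle\ge\xi$, contrary to (1.1). Thus $\limsup\xi_k\le0$, and Lemma 2.5 and (3.9) prove (a). □

**Remark 3.1** The proof uses two properties of the differences $a_{k+\tau}-a_k$: their coefficients sum to zero, and applying $T_i$ to the terms does not increase the norm. If $T_i$ is affine, every real combination $\sum_jh_ja_{k+j}$ with $\sum_jh_j=0$ has both properties. Hence, for affine mappings and a constant regular scheme, Theorem 3.1 remains true if (2.3) holds with $m_i=b_i+|h_i(e^{\mathrm i\omega})|^2$, where the $h_i$ are real polynomials vanishing at $1$.

We turn to the converse.

**Theorem 3.2** *Let $\Theta$ be regular but not admissible, and let $s>1$. There are a finite-dimensional space $H$ and nonexpansive mappings $T_i$ with $0\in C$ for which $\Psi_{\Theta^s}$ has a nonconstant periodic orbit $\{X_k^0\}$.*

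*Moreover, take $F=I$, $V=0$, $\mu=1$ and $\alpha_k=1/(k+k_0+1)$ with $k_0$ sufficiently large. Then (1.5), with $\Theta_k=\Theta^s$ and $X_0=X_0^0$, satisfies $X_k-X_k^0\to0$. In particular, it does not converge.*

*Proof* Choose $\lambda>0$ with $(1-\lambda)s>1$. In Steps 1–3 we find an integer $L\ge2$ and a nonzero finite positive measure $\nu'$ on $\{2\pi j/L:1\le j<L\}\times\mathbb S$ such that

$$\int(1-\cos\tau\omega)\big(q_i+\lambda|v_i|^2\big)\,d\nu'\ge0\qquad\text{for all }i\text{ and all }\tau\in\mathbb Z.\tag{3.11}$$

*Step 1. Duality.* No finite nonnegative combination of $f_0$ and the $f_{i\tau}$ is strictly negative on $\mathbb T\times\mathbb S$. Indeed, evaluation at $\omega=0$ would force the coefficient of $f_0$ to be positive, and normalization would give (2.3). By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $\mathbb T\times\mathbb S$ with

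$$\int f_0\,d\nu\ge0,\qquad\int f_{i\tau}\,d\nu\ge0\quad\text{for all }i,\tau.$$

*Step 2. Suppose that $\nu$ is carried by $\{0\}\times\mathbb S$.* Then $f_0(0,v^0)\ge0$ for some $v^0\in\mathbb S$. Since $\tilde G(0)$ is real, we may take $v^0$ real.

If, for some $L$, a probability measure on $\{2\pi/L\}\times\mathbb S$ gives all the functions $q_i+\lambda|v_i|^2$ nonnegative integrals, then (3.11) holds. Otherwise, separation in $\mathbb R^N$ gives for each $L$ a probability vector $d^L$ with

$$\sum_id_i^L\big(q_i(2\pi/L,v)+\lambda|v_i|^2\big)\le0\qquad\text{for all }v\in\mathbb C^N.$$

Let $d$ be a cluster point of $\{d^L\}$. Dividing by $\cot(\pi/L)$ and passing to the limit gives $\operatorname{Im}(\overline{d^{\mathsf T}v}\;b^{\mathsf T}v)\ge0$ for all $v$. Hence $d$ is a positive multiple of $b$, since otherwise we could arrange $d^{\mathsf T}v=1$ and $b^{\mathsf T}v=-\mathrm i$.

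Now take $v=v^0$, for which all $t_i(v^0)$ vanish. Passing to the limit without dividing gives $f_0(0,v^0)+\lambda\sum_ib_i|v_i^0|^2\le0$, a contradiction.

*Step 3. Suppose that $\nu$ is not carried by $\{0\}\times\mathbb S$.* Remove its mass on that set. This leaves a nonzero measure and does not change the integrals of the $f_{i\tau}$. We must round its frequencies to a finite grid, although $q_i$ need not be $\nu$-integrable.

We use Parzen's window. This is the even function supported in $[-1,1]$ with

$$\varphi(x)=1-6x^2+6x^3\quad(0\le x\le\tfrac12),\qquad\varphi(x)=2(1-x)^3\quad(\tfrac12\le x\le1).$$

It is a multiple of the fourfold convolution of the indicator of $[-\frac14,\frac14]$, and is therefore positive definite. On $[0,1]$ it decreases, $1-\varphi(x)\ge x^2$, and $|\varphi''|\le12$.

Let $R\ge4$ be an integer. Put $w_\tau=\varphi(\tau/R)$ and $K(\theta)=\sum_{|\tau|<R}w_\tau e^{-\mathrm i\tau\theta}\ge0$. Given $\omega$, choose $\omega'\in\{\pi j/R:0\le j<2R\}$ with probability $K(\omega'-\omega)/(2R)$, and put $\theta=\omega'-\omega$. Orthogonality of characters gives $\mathbb Ee^{\mathrm i\tau\theta}=w_\tau$ for $|\tau|\le R$. In particular,

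$$\mathbb E|1-e^{\mathrm i\theta}|^2\le12R^{-2},\qquad\mathbb E|1-e^{\mathrm i\theta}|^4=6-8w_1+2w_2=48R^{-3}.\tag{3.12}$$

Fix $i$. We show that, if $R$ is large, then

$$I_\tau=\int\mathbb E\big[f_{i\tau}(\omega',v)+\lambda(1-\cos\tau\omega')|v_i|^2\big]\,d\nu(\omega,v)\ge0,\qquad1\le\tau\le R.$$

Points with $v_i=0$ contribute nothing, so we may assume that $J=\int|v_i|^2d\nu>0$. Put

$$J_\tau=\int(1-\cos\tau\omega)|v_i|^2d\nu,\qquad a_j=\int\sin(j\omega)\,t_i\,d\nu,\qquad g_j=\int\cos(j\omega)\,\tilde q_i\,d\nu.$$

By (2.4) and (2.5),

$$S_\tau:=\int f_{i\tau}\,d\nu=g_0-g_\tau+2\sum_{j=1}^{\tau-1}a_j+a_\tau\ge0.$$

Since $\tilde G$ is smooth,

$$|\tilde q_i(\omega',v)-\tilde q_i(\omega,v)|\le c\,|1-e^{\mathrm i\theta}|\,|v_i|\le\tfrac\lambda2|v_i|^2+c\,|1-e^{\mathrm i\theta}|^2.$$

With (2.5) and (3.12), this gives

$$I_\tau\ge\Big[g_0-w_\tau g_\tau+2\sum_{j=1}^{\tau-1}w_ja_j+w_\tau a_\tau\Big]+\frac\lambda2\big(w_\tau J_\tau+(1-w_\tau)J\big)-cR^{-2}.$$

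Put $\delta_l=w_{l-1}-w_l\ge0$. The square bracket equals

$$w_\tau S_\tau+\sum_{l=1}^\tau\delta_l\Big(g_0+2\sum_{j=1}^{l-1}a_j\Big)=w_\tau S_\tau+\sum_{l=1}^\tau\delta_lS_l+\sum_{l=1}^\tau\delta_l(g_l-a_l).$$

The first two terms on the right are nonnegative. Because $\nu$ has no mass at $\omega=0$, dominated convergence gives

$$\Gamma_\tau:=\max_{l\le\tau}\Big|\sum_{j=1}^l(g_j-a_j)\Big|=o(\tau).$$

Also $\delta_l\le12lR^{-2}$ and $|\delta_{l+1}-\delta_l|\le12R^{-2}$. By summation by parts, the third term has modulus at most $24\tau\Gamma_\tau R^{-2}$. Therefore

$$I_\tau\ge\frac\lambda2w_\tau J_\tau+R^{-2}\Big(\frac\lambda2J\tau^2-24\tau\Gamma_\tau-c\Big).\tag{3.13}$$

This is positive for $\tau_0\le\tau\le R$, where $\tau_0$ does not depend on $R$. For each $\tau<\tau_0$ with $J_\tau>0$, it is positive when $R$ is large.

It remains to treat a fixed $\tau<\tau_0$ with $J_\tau=0$. In that case, almost every point with $v_i\ne0$ has its frequency in the finite set $\Omega=\{\omega\ne0:e^{\mathrm i\tau\omega}=1\}$. Averaging $S_1,\dots,S_\tau$ gives $\int q_i\,d\nu\ge0$. For $\omega\in\Omega$ we have $\cos\tau\omega'=\cos\tau\theta$ and

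$$|f_{i\tau}(\omega',v)-(1-\cos\tau\theta)q_i(\omega,v)|\le c\,|1-e^{\mathrm i\theta}|^3.$$

For small $\theta$ this follows from the smoothness of $q_i$ near $\Omega$, and for other $\theta$ from boundedness. By (3.12) and the Cauchy–Schwarz inequality,

$$I_\tau\ge(1-w_\tau)\lambda J-cR^{-5/2}\ge\lambda JR^{-2}-cR^{-5/2},$$

which is positive for large $R$.

Choose $R$ large enough for every $i$, and put $L=2R$. Let $\nu'$ be the resulting distribution of $(\omega',v)$, with its mass at $\omega'=0$ removed. The removal changes no $I_\tau$, and $\nu'\ne0$ because some $I_\tau$ is positive. The integrals in (3.11) are even and $L$-periodic in $\tau$, so (3.11) holds.

*Step 4. Construction of the mappings.* At each frequency, write the matrix $\int vv^*\,d\nu'$ as a sum of positive semidefinite matrices of rank one. We obtain pairs $(\omega_m,v^m)$, $1\le m\le d$, with $\omega_m\ne0$, $e^{\mathrm iL\omega_m}=1$, $v^m\ne0$ and

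$$\sum_m|1-e^{\mathrm i\tau\omega_m}|^2\big(q_i(\omega_m,v^m)+\lambda|v_i^m|^2\big)\ge0\qquad\text{for all }i,\tau.\tag{3.14}$$

Averaging over $1\le\tau\le L$ shows that (3.14) also holds without the first factor.

Let $H=\mathbb C^d$, regarded as a real Hilbert space. Define $U_k^0$, $X_k^0$ and $Y_k^0$ by their respective $m$th coordinates

$$s^{-1}e^{\mathrm ik\omega_m}v^m,\qquad-e^{\mathrm ik\omega_m}(e^{\mathrm i\omega_m}I-A)^{-1}Bv^m,\qquad-e^{\mathrm ik\omega_m}G(\omega_m)v^m.$$

These sequences are $L$-periodic with mean zero. They satisfy $Y_k^0=PX_k^0-sQU_k^0$ and $X_{k+1}^0=AX_k^0-sBU_k^0$.

For each $i$, consider the finite set consisting of $(0,0)$ and the pairs $(y_k^{0,i},u_k^{0,i})$. By (3.14) and its average, the difference $(\Delta y,\Delta u)$ of any two members satisfies

$$2\langle\Delta y,\Delta u\rangle\ge(1-\lambda)s\|\Delta u\|^2.$$

Thus either $\Delta u=0$ or $q(\Delta y,\Delta u)>0$. By finiteness, there is $\varrho>0$ such that $q(\Delta y+h,\Delta u)\ge0$ whenever $\|h\|\le2\varrho$. For each member $(y,u)$ of the set, put

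$$T_i(y+h)=y+h-u,\qquad\|h\|\le\varrho.$$

This mapping is well defined and nonexpansive on the union of the balls. Extend it to $H$ by Lemma 2.4(iii). Then $0\in C$ and

$$\Psi_{\Theta^s}(X_k^0+\mathbf1h)=X_{k+1}^0+\mathbf1h,\qquad\|h\|\le\varrho.\tag{3.15}$$

If the orbit $\{X_k^0\}$ were constant, it would be zero. That would force $U_k^0=0$, which is false.

Finally, consider (1.5). As long as $\|h_k\|\le\varrho$, (3.15) gives $X_k=X_k^0+\mathbf1h_k$, where $h_0=0$ and $h_{k+1}=(1-\alpha_k)h_k-\alpha_kx^0_{k+1}$. Hence

$$h_k=-\frac1{k+k_0}\sum_{j=1}^kx_j^0.$$

The sums are bounded because the orbit has mean zero. For large $k_0$ we therefore have $\|h_k\|\le\varrho$ for all $k$, and $h_k\to0$. □

To combine the two theorems, consider the following properties of a scheme $\Theta$. Each is required for all real Hilbert spaces, all nonexpansive families with $C\ne\emptyset$, and all $X_0$.

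- (PW) The sequence $\Psi_\Theta^kX_0$ converges weakly to $\mathbf1p$ for some $p\in C$.
- (PS) Algorithm (1.5) with $\Theta_k=\Theta$ converges strongly to $\mathbf1x^*$, for all $F,V,\mu,\gamma$ and $\{\alpha_k\}$ as in Theorem 3.1(a).

**Theorem 3.3** *Fix $n$ and $N$.*

(a) *If $\Theta$ is regular, then $\Theta^s$ has both properties for $0<s<s^*(\Theta)$ and neither property for $s>s^*(\Theta)$.*

(b) *The set of admissible schemes is the interior of the set of schemes with* (PW). *It is also the interior of the set of schemes with* (PS).

(c) *Outside a Lebesgue null subset of the affine space of schemes, admissibility,* (PW) *and* (PS) *are equivalent.*

*Proof* Part (a) follows from Lemma 2.1(iii), Theorem 3.1, and Theorem 3.2 applied to $\Theta^{s^*}$.

Next we exhibit two classes of irregular schemes with neither property. Take $H=\mathbb R$.

- If $A$ has spectral radius greater than $1$, take all $T_i=I$, so that $\Psi_\Theta=A$.
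- If (R1) holds and some $b_i<0$, take $T_i=(1-t)I$ with small $t>0$, and $T_j=I$ for $j\ne i$. Then $\Psi_\Theta=A-tBe_ie_i^{\mathsf T}P$ has an eigenvalue $1-tb_i+O(t^2)>1$.

In both cases (PW) fails. Decompose $X=X'+X''$ according to the eigenvalues of $\Psi_\Theta$ of modulus greater than $1$ and at most $1$. Choose norms with $|\Psi_\Theta X'|\ge\rho_1|X'|$ and $|\Psi_\Theta X''|\le\rho_2|X''|$, where $1<\rho_2<\rho_1$. For $F=I$, $V=0$ and $\mu=1$, algorithm (1.5) reads $X_{k+1}=(I-\alpha_k\mathbf1e_1^{\mathsf T})\Psi_\Theta X_k$. If all $\alpha_k$ are small, it preserves the cone $|X''|\le|X'|$ and expands $|X'|$ geometrically there. Thus (PS) fails as well.

Every irregular scheme is a limit of schemes in these two classes. If (R1) fails, replace $A$ by $A+t(A-\mathbf1e_1^{\mathsf T})$ with small $t>0$. If only (R2) fails, perturb $B$. By Theorem 3.2, every regular inadmissible scheme is also a limit of schemes with neither property. Together with Lemma 2.1(i) and Theorem 3.1, this proves (b).

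The schemes left undecided lie in three sets:

1. the spectral radius in (R1) equals $1$;
2. (R1) holds and some $b_i=0$;
3. the scheme is regular and $s^*=1$.

The first set is null because the spectral radius of the induced matrix is continuous and positively homogeneous. The second is null because, for fixed $A$, it confines $B$ to finitely many hyperplanes. The third is a Borel set by Lemma 2.1. Since $s^*(\Theta^s)=s^*(\Theta)/s$, it meets each ray in the variables $(B,Q)$ at most once, so it is null by Fubini's theorem. This proves (c). □

In the next two examples the criterion has a closed form.

**Example 3.1** (Schemes without memory) Let $n=1$ and $\Delta=\operatorname{diag}(b)$. For $\Lambda=\Delta$, the matrix in (2.3) is constant and equals

$$\Delta+\Delta Q+Q^{\mathsf T}\Delta-bb^{\mathsf T}.$$

By Lemma 2.1(ii), the scheme is admissible exactly when all $b_i>0$ and this matrix is positive definite. This is a variant of the algebraic stability condition for Runge–Kutta methods [17]. For (1.3) the matrix is $\operatorname{diag}(\beta^i(1-\beta^i))$, so Theorem 3.1 contains [8, Theorem 3.1].

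**Example 3.2** (Constant inertia) Store the pair $(x_k,x_{k-1})$, and apply the product in (1.3) to $x_k+\theta(x_k-x_{k-1})$, where $0\le\theta<1$ and $\beta^i\in(0,1)$. With $z=e^{\mathrm i\omega}$ we find

$$b=\frac{\beta}{1-\theta},\qquad G=Q+g\,\mathbf1\beta^{\mathsf T},\qquad g=\frac1{1-\theta}\Big(\frac1{z-1}-\frac{\theta^2}{z-\theta}\Big).$$

For $\Lambda=\operatorname{diag}(b)$, the matrix in (2.3) is $(1-\theta)^{-1}$ times

$$\operatorname{diag}(\beta^i(1-\beta^i))+(1+2\operatorname{Re}g)\beta\beta^{\mathsf T}.$$

The infimum of $1+2\operatorname{Re}g$ is $-\theta(1+\theta)/(1-\theta)^2$, and it is approached as $\omega\to0$. By Lemma 2.1(ii), the scheme is admissible if and only if

$$\frac{\theta(1+\theta)}{(1-\theta)^2}\sum_{i=1}^N\frac{\beta^i}{1-\beta^i}<1.$$

If the left side exceeds $1$, then (PW) and (PS) both fail by Theorem 3.3(a). For $N=1$ and $\beta^1=\frac12$, this is the bound $\theta<\frac13$ of Alvarez and Attouch [18].

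For general schemes with two mappings, the criterion cannot be reduced to multipliers of bounded order, or to tests on affine mappings.

**Proposition 3.1** *Let $N=2$, and let $n$ be unrestricted.*

(a) *For each $M$ there is an admissible scheme for which no multiplier of order $M$ satisfies (2.3).*

(b) *There is a scheme that satisfies* (PW) *and* (PS) *when the $T_i$ are restricted to affine mappings, but has neither property in general.*

*Proof* Let $m_1^0,m_2^0\ge1$ be cosine polynomials equal to $1$ at $\omega=0$, and put $\rho_0=(m_1^0/m_2^0)^{1/2}$. Approximate $9/(40\rho_0)$ and $9\rho_0/40$ uniformly by cosine polynomials, and multiply by a large power of $e^{-\mathrm i\omega}$. This gives $f=\sum_{j=1}^Jf_je^{-\mathrm ij\omega}$ and $g=\sum_{j=1}^Jg_je^{-\mathrm ij\omega}$, with real coefficients, such that $\rho_0|f|$ and $|g|/\rho_0$ take values in $[\frac15,\frac14]$. For $\beta>0$ consider

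$$y_k^1=x_k-\sum_jf_ju^2_{k-j},\qquad y_k^2=x_k-\sum_jg_ju^1_{k-j},\qquad x_{k+1}=x_k-\beta(u_k^1+u_k^2).$$

With stored vectors $x_k$ and $x_k+u^i_{k-j}$, this is a regular scheme $\Theta$. It has $b=\beta\mathbf1$ and

$$G=\frac{\beta\,\mathbf1\mathbf1^{\mathsf T}}{e^{\mathrm i\omega}-1}+\begin{pmatrix}0&f\\g&0\end{pmatrix}.$$

Since $|m_1^0f+m_2^0\bar g|\le\frac12(m_1^0m_2^0)^{1/2}$, inequality (2.3) holds with $\Lambda=\beta\operatorname{diag}(m_1^0,m_2^0)$ when $\beta$ is small.

Conversely, let $\Lambda=\operatorname{diag}(m_1,m_2)$ be a multiplier with $\Lambda+\frac12(\Lambda G+G^*\Lambda)\succ0$, and put $\rho=(m_1/m_2)^{1/2}$. Taking determinants gives $|\rho G_{12}+\overline{G_{21}}/\rho|<2$. For small $\beta$ and $1\le\omega\le\pi$, both $\rho_0|G_{12}|$ and $|G_{21}|/\rho_0$ lie in $[\frac16,\frac13]$. Hence

$$\rho_0/20<\rho<20\rho_0\qquad\text{on }[1,\pi].\tag{3.16}$$

(a) For an even integer $L>2M$, take $m_1^0=1+10^7|1-e^{\mathrm iL\omega}|^2$ and $m_2^0=1+10^3|1-e^{\mathrm i\omega}|^2$. Then $\Theta$ is admissible. At the points $\pi j/L$, $L/2\le j\le L$, the values of $\rho_0$ are alternately below $1/20$ and above $20$. Every multiplier satisfying (2.3) also satisfies (3.16). For such a multiplier, the cosine polynomial $m_1-m_2$ changes sign at least $L/2$ times in $(0,\pi)$, so its degree exceeds $M$.

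(b) Put $\omega_j=2\pi j/5$, and take $m_j^0=1+|h_j(e^{\mathrm i\omega})|^2$ with

$$h_j(z)=a(1-z)(z^2-2z\cos\omega_j+1),\qquad j=1,2.$$

By Remark 3.1, $\Theta$ has both properties for affine mappings. For large $a$ we have $\rho_0(\omega_2)>1600\,\rho_0(\omega_1)$. On the other hand, every function (2.2) is even and satisfies $m_i(2\omega)\le4m_i(\omega)$. Since $2\omega_1=\omega_2$ and $2\omega_2=-\omega_1$ in $\mathbb T$, every multiplier has $\rho(\omega_2)\le4\rho(\omega_1)$. This is incompatible with (3.16). Thus $\Theta^{1/2}$ is not admissible, and Theorem 3.2 with $s=2$ completes the proof. □

## 4 An extension to strict pseudo-contractions

For $\lambda<1$, a mapping $S:H\to H$ is *$\lambda$-strictly pseudo-contractive* if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\lambda\|(I-S)x-(I-S)y\|^2,\qquad\forall x,y\in H.$$

We allow negative $\lambda$. In particular, $\lambda=-1$ gives the firmly nonexpansive mappings. Fix $\lambda_1,\dots,\lambda_N<1$, and put

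$$\Sigma=\operatorname{diag}\big((1-\lambda_i)^{-1}\big),\qquad\hat\Theta=(A,B\Sigma,P,Q\Sigma).$$

**Theorem 4.1** *Replace each $T_i$ in (1.4) by a $\lambda_i$-strictly pseudo-contractive mapping $S_i$, and assume that $C=\bigcap_i\operatorname{Fix}(S_i)\ne\emptyset$.*

(a) *Theorem 3.1 holds when its assumptions on $\{\Theta_k\}$ are imposed on $\{\hat\Theta_k\}$.*

(b) *If $\Theta$ is regular, then* (PW) *and* (PS) *hold for this class of families when $s^*(\hat\Theta)>1$, and both fail when $s^*(\hat\Theta)<1$.*

(c) *Outside a null set of schemes, each of these two properties is equivalent to admissibility of $\hat\Theta$.*

*Proof* Expanding the defining inequality shows that $S_i$ is $\lambda_i$-strictly pseudo-contractive if and only if $T_i=\lambda_iI+(1-\lambda_i)S_i$ is nonexpansive. The two mappings have the same fixed points, and $I-S_i=(1-\lambda_i)^{-1}(I-T_i)$. Thus $\Theta$ applied to $\{S_i\}$ coincides with $\hat\Theta$ applied to $\{T_i\}$. The map $\Theta\mapsto\hat\Theta$ is an affine bijection that preserves regularity, so the assertions follow from Theorems 3.1 and 3.3. □
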